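\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bT}{\mathbf T}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
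\newcommand{\bZ}{\mathbf Z}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}\newcommand{\bd}{\mathbf d}\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}\newcommand{\bo}{\mathbf o}\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\Sig}{\bm\Sigma}\newcommand{\hSig}{\widehat{\bm\Sigma}}
\newcommand{\Gam}{\bm\Gamma}\newcommand{\Om}{\bm\Omega}\newcommand{\bPsi}{\bm\Psi}
\newcommand{\hc}{\widehat{\mathbf c}}\newcommand{\ha}{\widehat{\mathbf a}}
\newcommand{\tY}{\widetilde{\mathbf Y}}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\IC}{\mathrm{IC}}

\begin{document}

\title{A Sharp Computational Threshold for Subgroup Identification in Reduced-Rank Regression with Many More Covariates than Subjects}
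\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent subgroups in multivariate data can be hidden by the effects of a large number of covariates. The existing theory of heterogeneous reduced-rank regression requires enough subjects to estimate these effects. We show that far fewer are needed to identify the subgroups. Consider $n$ subjects, $p$ standard Gaussian covariates, $o(n)$ responses, and a coefficient matrix of rank at most $r\to\infty$ that may be dense and arbitrarily large. We give a polynomial-time algorithm that recovers the number of subgroups and every membership once $n\ge(1+\varepsilon)\sqrt{rp}$. Thus $p$ may exceed $n$ by a polynomial factor, and in that case the algorithm works down to the smallest separation at which any method can succeed. For $n\le(1-\varepsilon)\sqrt{rp}$, we give a polynomial-time reduction from clustering a Gaussian mixture with unknown covariance and no covariates. Under a conjecture of Davis, D\'iaz and Wang on that problem, the threshold $\sqrt{rp}$ is therefore sharp, including its constant, whenever $n\le r^{2-\varepsilon}$. Exhaustive search succeeds for every $p$.
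\end{abstract}

\noindent\textbf{\textit{Keywords---}} Average-case reduction; Exact recovery; Heterogeneity; Multi-response; Phase transition; Subgroup analysis

\section{Introduction}

Populations studied in genomics, medicine and economics are often made of subgroups whose labels are not recorded. The responses that distinguish the subgroups also depend on measured covariates, and this dependence can be strong enough to conceal them. In a genetic study, for example, the covariates may be markers that outnumber the subjects and that all have some effect. A basic question is how many subjects are needed to adjust for such covariates and find the subgroups.

A common model assigns a separate intercept to each subgroup. \citet{MH} fitted it by concave pairwise fusion. With many responses, the covariate effects are usually summarized by a few factors through reduced-rank regression \citep{Anderson51,Izenman,BSW}. \citet{Wu} combined the two ideas in a model with subgroup-specific intercept vectors and a coefficient matrix of rank $r$. They proved that the oracle estimator is a local minimizer of a rank-constrained fusion criterion. Their design condition forces $n>p$, and at a fixed noise level their estimation bounds require $n\gg rp$. These are the sample sizes needed to estimate the coefficient matrix. They leave open what the rank constraint contributes to finding the subgroups.

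One can also discard the covariates and treat their effect as strongly correlated noise. This gives a Gaussian mixture with an unknown and ill-conditioned covariance matrix. For two balanced groups in dimension $d$, \citet{DDW} showed that exhaustive search needs about $d$ subjects, while their polynomial-time method needs about $d^2$. They conjectured that this gap cannot be closed; see also \citet{GJJ} and \citet{MW}. \citet{TJF} avoid the quadratic cost when there are boundedly many factors whose loadings dominate the group centers and are nearly orthogonal to them. Iterative methods for anisotropic mixtures \citep{CZ} need a good initial partition. To our knowledge, no polynomial-time method is known to handle a general coefficient matrix when $n\ll\min\{p,r^2\}$.

This paper shows that the relevant sample size is $\sqrt{rp}$. There are three main results. First, we determine the benchmark without computational constraints. An information criterion minimized over all partitions recovers the subgroups for every $p$, at a separation that is optimal when $p\gg n$. Second, we attain this benchmark in polynomial time when $n\ge(1+\varepsilon)\sqrt{rp}$. The algorithm is not told the rank, the error covariance or the number of subgroups. It uses the covariates in a regime where the coefficient matrix cannot be estimated appreciably better than by zero. Third, when $n\le(1-\varepsilon)\sqrt{rp}$, we show how to manufacture covariates for a mixture that has none, without knowing its labels. Any algorithm that works below the threshold would thus solve the problem of \citet{DDW}. Their conjecture concerns only an exponent, but the reduction yields a threshold with an exact constant.

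Section~\ref{sec2} introduces the model and the algorithm. Section~\ref{sec3} states the theoretical results, and Section~\ref{sec4} discusses their scope. The main proofs are in Appendix A and the supporting lemmas are in Appendix B.

\section{Subgroup learning without estimating the covariate effects}\label{sec2}

\subsection{Model setting}

We observe independent pairs $(\by_i,\bx_i)\in\R^q\times\R^p$, $1\le i\le n$. The subjects are divided by a nonrandom partition $\psi=\{\psi_1,\dots,\psi_K\}$, and we write $z_i=k$ for $i\in\psi_k$. The model of \citet{Wu} is
\begin{equation}\label{model}
\by_i=\bc_{z_i}+\bB^\top\bx_i+\bm\epsilon_i,\qquad\text{that is,}\qquad \bY=\bW\bC+\bX\bB+\bE .
\end{equation}
Here $\bW$ is the $n\times K$ indicator matrix of $\psi$, the rows of $\bC$ are the intercepts $\bc_k^\top$, and $\mathrm{rank}(\bB)\le r$. Only an upper bound $K_0$ on $K$ is known. The goal is to recover $\psi$ exactly.

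Let $\Sig_X$ and $\Sig_E$ be the covariance matrices of $\bx_i$ and $\bm\epsilon_i$. The covariance of the responses within a subgroup and the separation of the subgroups are
\begin{equation}\label{sep}
\Sig=\bB^\top\Sig_X\bB+\Sig_E,\qquad \Delta_{kl}^2=(\bc_k-\bc_l)^\top\Sig^{-1}(\bc_k-\bc_l),\qquad \Delta=\min_{k\ne l}\Delta_{kl}.
\end{equation}

\subsection{Estimation via an information criterion}

For a partition $\psi'$ with $K'$ cells and labels $z_i'$, let $\hc_k(\psi')$ be the mean response in cell $k$, and define
\[
\hSig(\psi')=\frac1n\sum_{i=1}^n\{\by_i-\hc_{z_i'}(\psi')\}\{\by_i-\hc_{z_i'}(\psi')\}^\top,\qquad
\IC(\psi')=\ln\det\hSig(\psi')+K'^2 .
\]
The determinant criterion is due to \citet{FR}, and \citet{Marriott} proposed a penalized version. Unlike the penalty in the predictive information criterion of \citet{Wu}, the penalty here does not vanish with $n$, because it has to pay for $K'^n$ labelings.

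A \emph{reassignment step} applied to $\psi'$ moves each subject to the cell $k$ that minimizes $\|\hSig(\psi')^{-1/2}\{\by_i-\hc_k(\psi')\}\|$. A subject stays if its current cell is a minimizer, and empty cells are dropped. This is the covariance-adjusted Lloyd iteration studied by \citet{CZ}. The difficulty is to find a starting point for it.

\subsection{Algorithm}

Let $\tY$ be $\bY$ with its columns centered.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 1.] Collect in $\bQ\in\R^{n\times m}$ the left singular vectors of $\tY$ whose singular values exceed $(\ln n)^{1/4}$ times the smallest of its $q$ singular values.
\item[Step 2.] Collect in $\bV$ the eigenvectors of $\bQ^\top\bX\bX^\top\bQ$ for its $\min\{K_0,m\}$ \emph{smallest} eigenvalues. Form the score $\bs=\sqrt n\,\bQ\bV\bg$, where $\bg$ is a fresh standard normal vector.
\item[Step 3.] Project the vectors $\cos(j\bs)$ and $\sin(j\bs)$, $1\le j\le K_0$, computed entrywise, onto the column space of $\tY$. Let $\mathcal U$ be the span of the projections. For each $\bv$ in a $(1/\ln n)$-net of the unit sphere of $\mathcal U$ and each $K'\le K_0$, partition the entries of $\bv$ by exact one-dimensional $K'$-means.
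\item[Step 4.] Apply $\lceil\log_2n\rceil$ reassignment steps to each partition from Step 3. Among the results and the one-cell partition, output a minimizer $\widehat\psi$ of $\IC$.
\end{description}
If $m=0$, we take $\bs=\mathbf 0$, and the output is the one-cell partition. One-dimensional $K'$-means takes $O(n\ln n)$ operations \citep{Gronlund}, so the total cost is $O\{npq+nq^2(\ln n)^{2K_0}\}$.

To see why Step 2 works, take $\Sig_X=\bI$. A unit vector $\bv$ that is constant on the subgroups has $\bv^\top\bX\bX^\top\bv\approx p$. A typical unit vector in the column space of $\bX\bB$ gives about $p+n$. Over an $r$-dimensional space, this gap of $n$ competes with random matrix noise of scale $\sqrt{rp}$. The gap is the one behind moment estimators of explained variance \citep{Dicker,KV}, and Step 2 seeks the least heritable combinations of the responses, in the sense of \citet{OR}. Its behavior is an eigenvalue transition of the type described by \citet{BBP} and \citet{BGN}.

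Just above the threshold, $\bs$ is only weakly correlated with the labels. Step 3 turns this into a consistent partition. It rests on Stein's identity, as in the non-Gaussian component analysis of \citet{Blanchard}.

\subsection{Convergence of the algorithm}

We write w.h.p.\ for ``with probability tending to one''. A partition has \emph{at most $h$ errors} if it has $K$ cells and, after renumbering them, disagrees with $\psi$ on at most $h$ subjects.

\begin{proposition}\label{prop}
Let $K\ge2$ and assume Conditions~\ref{c1}--\ref{c4} of Section~\ref{sec3}. There is a constant $\alpha_0>0$ such that w.h.p., for all $0\le h\le\alpha_0n$, a reassignment step maps every partition with at most $h$ errors to one with at most $h/2$ errors.
\end{proposition}

The statement is uniform over starting partitions, so no sample splitting is needed. This matters because splitting off a fixed fraction of the subjects would change the constant in the threshold.

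\section{Theoretical properties}\label{sec3}

We use $\|\cdot\|$ for the Euclidean and spectral norms, $CS(\bA)$ for the column space of $\bA$, and $\bP_{\bA}$ for the projection onto it. A \emph{standard} vector or matrix has independent $N(0,1)$ entries. The numbers $K_0$, $\kappa\ge3$ and $\varepsilon\in(0,1)$ are fixed, while the dimensions and parameters may vary with $n$. Positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

\begin{condition}\label{c1}
The vectors $\bx_i\sim N(\mathbf 0,\Sig_X)$ and $\bm\epsilon_i\sim N(\mathbf 0,\Sig_E)$ are mutually independent. The matrices $\Sig_X$ and $\Sig_E$ have condition numbers at most $\kappa$.
\end{condition}

\begin{condition}\label{c2}
The dimensions satisfy $r\ge1$ and $r+K\le q=o(n)$.
\end{condition}

\begin{condition}\label{c3}
The subgroups satisfy $1\le K\le K_0$ and $\min_k|\psi_k|\ge n/\kappa$.
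\end{condition}

\begin{condition}\label{c4}
If $K\ge2$, then $\Delta^2\ge(8+\varepsilon)\ln n$ and $\max_{k,l}\Delta_{kl}\le\kappa\Delta$.
\end{condition}

Since $\psi$ is nonrandom, Condition~\ref{c1} makes the covariates independent of the memberships, as in the simulations of \citet{Wu}. The inequality $r+K\le q$ lets Step 1 read the noise level from the data. The second part of Condition~\ref{c4} is automatic for two subgroups. There is no condition on the sparsity, norm or singular values of $\bB$. For instance, if $\Sig_E=\sigma^2\bI$, then $\sigma\Delta_{kl}$ is at least the distance from $\bc_k-\bc_l$ to the row space of $\bB$, however large $\bB$ is. The angle between $\bc_k-\bc_l$ and that space may be arbitrarily small.

We begin with the benchmark.

\begin{theorem}\label{t1}
\emph{(a)} Under Conditions~\ref{c1}--\ref{c4}, for any $p$, w.h.p.\ $\psi$ is the unique minimizer of $\IC$ over all partitions with at most $K_0$ cells.

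\emph{(b)} Let $2\le K\le K_0$, $\Sig_X=\bI$ and $p/n\to\infty$, and assume Conditions~\ref{c1} and~\ref{c2}. Take any $\bC$, $\Sig_E$ and $\Om\succeq0$ of rank at most $r$ such that
\[
\min_{k\ne l}(\bc_k-\bc_l)^\top(\Om+\Sig_E)^{-1}(\bc_k-\bc_l)\le(8-\varepsilon)\ln n .
\]
Draw the labels independently and uniformly, and let $\bB=p^{-1/2}\Gam\Om^{1/2}$ with $\Gam\in\R^{p\times q}$ standard. Then $\Delta^2$ equals the minimum above up to a factor $1+o_P(1)$. Every estimator satisfies $\Pr(\widehat\psi=\psi)\to0$, even if it knows $\bC$, $\Sig_E$ and $\Om$.
\end{theorem}

Part (a) extends the exact recovery theorem of \citet{DDW}, which treats two balanced groups with $n\gg q\ln n$, to an unknown number of unequal groups with $n\gg q$. Part (b) shows that when $p\gg n$, the covariates cannot lower the separation required. It also describes a setting where $\bB$ cannot be learned. The component of $\bB$ orthogonal to the rows of $\bX$ is independent of the data, so every estimator of $\bB$ has mean squared error at least $(1-n/p)\E\|\bB\|_F^2$. Nevertheless, the covariates make the search over partitions tractable.

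\begin{theorem}\label{t2}
Assume Conditions~\ref{c1}--\ref{c4} and one of the following:
\begin{itemize}
\item[\emph{(a)}] $\Sig_X=\bI$, $r\to\infty$ and $n\ge(1+\varepsilon)\sqrt{rp}$;
\item[\emph{(b)}] $n/\sqrt{rp}\to\infty$.
\end{itemize}
Then the output of Algorithm 1 satisfies $\Pr(\widehat\psi=\psi)\to1$.
\end{theorem}

Case (a) covers any known $\Sig_X$, since whitening the covariates preserves the rank of $\bB$. In case (b), $\Sig_X$ is unknown. As an illustration, take $r=n^{2/3}$, $q=2r$ and $p=n^{4/3}/2$. Then $n\ll p$, so the theory of \citet{Wu} does not apply, and $n\ll r^2$, so the polynomial-time guarantee of \citet{DDW} does not apply either. Theorem~\ref{t2} gives exact recovery at the optimal separation.

To show that $\sqrt{rp}$ cannot be improved, we compare model \eqref{model} with a problem that has no covariates.

\begin{definition}[Covariate-free mixture]\label{mix}
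Fix $K\ge2$ and positive probabilities $\pi_1,\dots,\pi_K$. Let $\mu_1,\dots,\mu_K$ be known distinct real numbers, which may depend on $n$. Draw the labels $z_i$ independently from $(\pi_k)$, and let $\bff\in\R^n$ have conditionally independent entries $f_i\sim N(\mu_{z_i},1)$. The observation is $\bZ=(\bff,\bZ_0)\bM$, where $\bZ_0\in\R^{n\times(d-1)}$ is an independent standard matrix and $\bM$ is an unknown invertible matrix.
\end{definition}

The rows of $\bZ$ follow a $d$-dimensional Gaussian mixture with collinear means and an unknown common covariance. Recall that two sequences of laws are \emph{mutually contiguous} if they have the same sequences of events of vanishing probability. Running times refer to real arithmetic, with Gaussian sampling and matrix decompositions as polynomial-time operations.

\begin{theorem}\label{t3}
Assume Condition~\ref{c2}, $2\le d=o(r)$ and $n\le(1-\varepsilon)\sqrt{rp}$. There are a prior $\Pi$ on $(\bB,\bC,\Sig_E)$ and a randomized map $\bZ\mapsto(\bX,\bY)$, computable in time polynomial in $n$ and $p$, with the following properties.
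\begin{itemize}
\item[\emph{(a)}] Under $\Pi$, $\mathrm{rank}(\bB)=r$, w.h.p.\ $\Sig_E$ has condition number at most $3$, and $\Delta_{kl}^2=\{1/2+o_P(1)\}(\mu_k-\mu_l)^2$.
\item[\emph{(b)}] If $(\bZ,\psi)$ follows Definition~\ref{mix}, the law of $(\bX,\bY,\psi)$ is mutually contiguous with its law under the Gaussian model \eqref{model} with $\Sig_X=\bI$, parameters drawn from $\Pi$, and labels drawn independently from $(\pi_k)$.
\end{itemize}
\end{theorem}

Theorem~\ref{t3} is unconditional. Below the threshold, an algorithm that recovers the subgroups under $\Pi$ w.h.p.\ also does so in Definition~\ref{mix}, with polynomial overhead. The same holds for success with probability bounded away from zero, and for partial recovery.

The map simulates a regression data set, selects a $d$-dimensional subspace of its response space in which every direction appears unexplained by the covariates, and rotates this subspace onto $CS(\bZ)$. The selection must make a random direction in the subspace imitate a draw from the posterior of the subgroup direction. We compute that posterior exactly and show that a Gaussian construction imitates it when $n<\sqrt{rp}$. Hiding a vector by placing it in a suitable spectral subspace is the quiet planting idea of \citet{BKW}. The use of reductions for statistical lower bounds follows \citet{BR}.

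\begin{conjecture}[A special case of the conjecture of \citealp{DDW}]\label{conj}
In Definition~\ref{mix}, let $K=2$, $\pi_1=\pi_2$ and $\mu_1=-\mu_2=\sqrt{A\ln n}$. Suppose that $d=o(n)$ and $n\le d^{2-\delta}$, where $A,\delta>0$ are constants. Then no randomized polynomial-time algorithm recovers $\psi$ w.h.p., uniformly in $\bM$.
\end{conjecture}

The original conjecture asserts more, namely that one cannot beat random guessing. Lattice methods solve the problem when the noise is zero or exponentially small \citep{ZSWB}, which is far from the separation in Conjecture~\ref{conj}.

\begin{corollary}\label{cor}
Assume Conjecture~\ref{conj} and Condition~\ref{c2}. Let $K=2$, $\Sig_X=\bI$, $p\le n^{C}$ and
\[
n\le\min\{(1-\varepsilon)\sqrt{rp},\ r^{2-\varepsilon}\}.
\]
Then no randomized polynomial-time algorithm recovers $\psi$ w.h.p.\ for all parameter sequences satisfying Conditions~\ref{c1}--\ref{c4}. This remains true if the constant $8$ in Condition~\ref{c4} is replaced by any larger constant.
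\end{corollary}

Some restriction like $n\le r^{2-\varepsilon}$ is needed for these instances: when $q=O(r)$ and $n$ exceeds $r^2$ by logarithmic factors, the method of \citet{DDW} solves them without $\bX$. For larger $K$, Gauss--Hermite quadrature gives mixtures that match $2K-1$ Gaussian moments, and these are believed to require about $d^K$ subjects \citep{DKS,DH}. If so, Theorem~\ref{t3} makes the threshold sharp throughout $n\le r^{K-\varepsilon}$, for $\kappa$ large enough.

\section{Discussion}\label{sec4}

Three sample sizes govern heterogeneous reduced-rank regression with Gaussian covariates. Exhaustive search identifies well-separated subgroups when $n\gg q$. A polynomial-time algorithm does so once $n$ also exceeds $\sqrt{rp}$, and under Conjecture~\ref{conj} this is the exact threshold in the range $n\le r^{2-\varepsilon}$. The oracle bounds for the coefficient matrix require $n\gg rp$. The rank constraint thus allows one to adjust for covariates long before their effects can be estimated.

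The results have several limitations. The proofs use Gaussianity and the independence of memberships and covariates. The number of subgroups is bounded and $q=o(n)$. The optimality of the separation is proved only for $p\gg n$, and the hardness in Corollary~\ref{cor} is conditional. All statements are asymptotic, and we report no numerical study. Lemma~\ref{lpost} is exact in finite samples, so it may help with the regime where $n$, $p$ and $r$ are proportional.

\section*{Appendix A: Proofs of the main results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Matrix error terms refer to the spectral norm, and $\mathcal W_m(\nu)$ is the $m$-dimensional Wishart law with identity scale and $\nu$ degrees of freedom. We use two standard facts about a standard matrix $\Gam\in\R^{N\times k}$ \citep{DS,Vershynin}. Its singular values lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. Also, for nonrandom $\Om\succeq0$,
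\begin{equation}\label{HW}
\|\Gam^\top\Om\Gam-(\tr\Om)\bI\|=O_P\{\|\Om\|(\sqrt{Nk}+k)\}.
\end{equation}

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop}.}
Reassignment is invariant under invertible linear maps of the responses, so assume $\Sig=\bI$. We use the notation of Lemma~\ref{levents} and work on the events there. Let $\psi'$ have at most $h=\alpha n$ errors, where $\alpha\le\alpha_0\le1/(2\kappa)$. Primes denote quantities computed from $\psi'$, and $\rho=\sqrt\alpha\,\Delta$. The constants $c$ and $C$ below do not depend on $\alpha_0$.

The rows $\bR_i$ sum to zero over each $\psi_k$, so $\|\sum_{i\in\psi_k'}\bR_i\|\le\sqrt h\|\bR\|$. Hence
\[
\|\hc_k'-\hc_k\|\le C(\alpha\Delta+\sqrt\alpha)\le C\rho .
\]
Since $\bR_i'-\bR_i=\hc_{z_i}-\hc'_{z_i'}$, we obtain $\|\bR'-\bR\|_F\le C\sqrt n\rho$ and $\|\hSig'-\hSig\|\le C(\rho+\rho^2)$.

Fix $k\ne l$, and let $I$ be the set of subjects of $\psi_k$ that the step assigns to cell $l$. Each $i\in I$ satisfies
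\begin{equation}\label{err}
(\ha')^{\top}\bR_i\ge D'^2/2-(\ha')^{\top}(\hc_k-\hc_k').
\end{equation}
We claim that there is a vector $\bv$ with
\begin{equation}\label{claim}
\|\bv\|\le C\sqrt\alpha\qquad\text{and}\qquad \bv^\top\bR_i\ge1\quad\text{for all }i\in I.
\end{equation}

Suppose first that $\rho\le\rho_0$, a small constant. Then $\|\ha'-\ha\|\le C\rho\Delta$, and the right side of \eqref{err} is at least $D^2/2-C\rho\Delta^2$. By Lemma~\ref{levents}(c), $(\ha'-\ha)^\top\bR_i\ge c\Delta^2$ if $\rho_0$ is small enough. Thus $\bv=(\ha'-\ha)/(c\Delta^2)$ satisfies \eqref{claim}.

Suppose next that $\rho>\rho_0$. Then $\|\hSig'\|\le C\rho^2$, and $\|\hc_l'-\hc_k'\|\ge\Delta/2$ for small $\alpha_0$. So $D'^2\ge c/\alpha$. By Lemma~\ref{levents}(b), $\hSig'\succeq c\bI$, which gives $\|\ha'\|\le CD'$ and $\|(\bR'-\bR)(\hSig')^{-1/2}\|\le C\sqrt n$. At least $n/(2\kappa)$ rows of $\bR'-\bR$ equal $\hc_k-\hc_k'$. Therefore $\|(\hSig')^{-1/2}(\hc_k-\hc_k')\|\le C$. The right side of \eqref{err} is then at least $D'^2/2-CD'\ge D'^2/4$ for small $\alpha_0$, and $\bv=4\ha'/D'^2$ satisfies \eqref{claim}.

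By \eqref{claim}, $|I|\le C\alpha\|\bR_I\|^2$. The bound $\|\bR\|^2\le2n$ first gives $|I|\le C\alpha_0n$. Lemma~\ref{levents}(a) then gives $|I|\le Ch\alpha_0\ln(1/\alpha_0)$, which is at most $h/(2K^2)$ for small $\alpha_0$. Summing over $k\ne l$ completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t1}.}
(a) Again assume $\Sig=\bI$ and work on the events of Lemma~\ref{levents}. Let $\psi'$ be a minimizer, with $K'$ cells. If $K'>K$, Lemma~\ref{levents}(b) gives
\[
\IC(\psi')-\IC(\psi)\ge-2\ln K'-1+(2K'-1)>0 .
\]
So $K'\le K$, which settles the case $K=1$.

Let $K\ge2$. The inequality $\IC(\psi')\le\IC(\psi)$ and Lemma~\ref{levents}(b) give $\det\hSig(\psi')\le C\det\hSig(\psi\wedge\psi')$. Since $\hSig(\psi')\succeq\hSig(\psi\wedge\psi')$, it follows that $\hSig(\psi')\preceq C\hSig(\psi\wedge\psi')\preceq C\bI$. With $\bW'$ the indicator matrix of $\psi'$,
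\[
\|(\bI-\bP_{\bW'})\bW\bC\|\le\|(\bI-\bP_{\bW'})\bY\|+\|\bY-\bW\bC\|\le C\sqrt n .
\]
The matrix on the left has rank at most $K$, so its Frobenius norm is also $O(\sqrt n)$. By Lemma~\ref{lmatch}, $\psi'$ has at most $Cn/\Delta^2=o(n)$ errors.

If $\psi'\ne\psi$, Proposition~\ref{prop} shows that a reassignment step yields a different partition $\psi''$ with $K$ cells. Some subject has then moved to a strictly nearer center, so $\tr\{\hSig(\psi')^{-1}\hSig(\psi'')\}<q$. The inequality of arithmetic and geometric means gives $\det\hSig(\psi'')<\det\hSig(\psi')$, a contradiction.

(b) Let $\Sig_0=\Om+\Sig_E$, and let $\Delta_0^2$ be the minimum in the statement. The claim about $\Delta$ follows from $\Gam^\top\Gam/p=\bI+o_P(1)$. Fix $\delta\in(0,\varepsilon/8)$. Given $\bX$, the matrix $\bX\bB+\bE$ is centered Gaussian with covariance $(\bX\bX^\top/p)\otimes\Om+\bI\otimes\Sig_E$. As $p/n\to\infty$, this dominates $(1-\delta)\bI\otimes\Sig_0$ w.h.p.

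On that event, $\bY$ can be generated from independent rows $N\{\bc_{z_i},(1-\delta)\Sig_0\}$ by adding noise whose law does not depend on the labels. In the experiment with independent rows, the best probability of finding all labels is $(1-e_n)^n$, where $e_n$ is the Bayes error for one row. We have
\[
e_n\ge K^{-1}\Phi\{-\Delta_0/(2\sqrt{1-\delta})\}\ge n^{-1+c}
\]
for large $n$, where $\Phi$ is the normal distribution function. Hence $\Pr(\widehat\psi=\psi)\le K!(1-e_n)^n+o(1)\to0$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t2}.}
By Theorem~\ref{t1}(a), it suffices to show that $\psi$ is among the candidates in Step 4. This is clear for $K=1$. For $K\ge2$, by Proposition~\ref{prop}, it suffices to show that Step 3 produces a partition with $o_P(n)$ errors.

Put $\pi_k=|\psi_k|/n$. By translation invariance, assume $\sum_k\pi_k\bc_k=\mathbf 0$. Define
\[
\Sig_T=\Sig+\sum_k\pi_k\bc_k\bc_k^\top,\qquad \bm\eta_i=\Sig_T^{-1/2}\by_i,\qquad \bm\mu_k=\Sig_T^{-1/2}\bc_k .
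\]
The $\bm\eta_i$ are independent $N(\bm\mu_{z_i},\bm\Xi)$, with $\bm\Xi+\sum_k\pi_k\bm\mu_k\bm\mu_k^\top=\bI$. In particular, $\|\bm\mu_k\|^2\le\kappa$. Since $q=o(n)$, their mean over $\psi_k$ is $\bm\mu_k+o_P(1)$, their overall mean is $o_P(1)$, and
\begin{equation}\label{cov}
n^{-1}\Sig_T^{-1/2}\tY^\top\tY\Sig_T^{-1/2}=\bI+o_P(1).
\end{equation}

\emph{Part 1: the principal components.}
Let $\sigma^2=\|\Sig_E\|$. The matrix $\Sig_T-\Sig_E\succeq0$ has rank at most $r+K-1<q$. Thus all but the $r+K-1$ largest eigenvalues of $\Sig_T$ lie in $[\sigma^2/\kappa,\sigma^2]$. By \eqref{cov}, w.h.p.\ $m<r+K$ and the cutoff in Step 1 is of exact order $\sigma\sqrt n(\ln n)^{1/4}$.

Every unit vector of $CS(\bQ)$ is therefore $\tY\ba$ with $\|\ba\|\le C\{\sigma\sqrt n(\ln n)^{1/4}\}^{-1}$. Since $\|\bE\|=O_P(\sigma\sqrt n)$ and $CS(\bW)$ contains the constants,
\begin{equation}\label{inside}
\|(\bI-\bP_{(\bW,\bX\bB)})\bQ\|=o_P(1).
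\end{equation}

Choose a unit vector $\bv_0$ with $|\bv_0^\top\Sig^{-1/2}(\bc_k-\bc_l)|\ge c\Delta$ for all $k\ne l$. A uniform direction in the span of the vectors $\Sig^{-1/2}\bc_k$ has this property with positive probability. Put $\ba_0=\Sig^{-1/2}\bv_0/\Delta$ and $\bw=\bW\bC\ba_0$. The vector $\bw$ has mean zero and takes a constant value $w_k$ on $\psi_k$, where
\begin{equation}\label{w}
|w_k|\le\kappa,\qquad |w_k-w_l|\ge c\quad(k\ne l).
\end{equation}
Moreover, $\|\tY\ba_0-\bw\|=O_P(\sqrt n/\Delta)$. Since $\|\ba_0\|\le C/(\sigma\Delta)$, w.h.p.\ $\|(\bI-\bP_{\bQ})\tY\ba_0\|\le C\sqrt n(\ln n)^{1/4}/\Delta$. Hence
\begin{equation}\label{wQ}
\|\bw-\bP_{\bQ}\bw\|=o_P(\sqrt n).
\end{equation}

Fix $k\ne l$ and set $\bd=\sqrt n(\mathbf 1_{\psi_k}/|\psi_k|-\mathbf 1_{\psi_l}/|\psi_l|)$, so that $\|\bd\|\le C$. Define
\[
\bL=\bQ^\top\bP_{\bW}\bQ,\qquad \bu=\bQ^\top\bw/\|\bQ^\top\bw\|,\qquad \bb=\bQ^\top\bd .
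\]
Then $0\preceq\bL\preceq\bI$ and $\mathrm{rank}(\bL)\le K$. By \eqref{w} and \eqref{wQ},
\begin{equation}\label{ub}
\bu^\top\bL\bu=1-o_P(1),\qquad |\bu^\top\bb|\ge c-o_P(1).
\end{equation}

\emph{Part 2: the spectral step.} We show that w.h.p.
\begin{equation}\label{overlap}
\|\bV^\top\bb\|\ge c .
\end{equation}
Rescale the covariates so that $\bI\preceq\Sig_X\preceq\kappa\bI$. After whitening and rotating them, we can write $\bX\bX^\top=(\bX_1,\bX_2)\Om(\bX_1,\bX_2)^\top$. Here $(\bX_1,\bX_2)$ is standard, $\Om$ has the eigenvalues of $\Sig_X$, and $\bX\bB$ equals $\bX_1$ times a nonrandom matrix of full row rank. The block $\bX_2$ has $\nu=p-\mathrm{rank}(\bB)$ columns. Since $\bQ$ is a function of $(\bX_1,\bE)$, the matrix $\bQ^\top\bX_2$ is conditionally standard.

The matrix $\bF=(\bW(\bW^\top\bW)^{-1/2},n^{-1/2}\bX_1)$ satisfies $\bF^\top\bF=\bI+o_P(1)$, and so $\bF\bF^\top=\bP_{\bF}+o_P(1)$. With \eqref{inside}, this gives
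\begin{equation}\label{X1}
n^{-1}\bQ^\top\bX_1\bX_1^\top\bQ=\bI-\bL+o_P(1).
\end{equation}

In case (a), $\Om=\bI$, and $\bV$ consists of the leading eigenvectors of
\[
\bT=n^{-1}\{(n+\nu)\bI-\bQ^\top\bX\bX^\top\bQ\}=\bL+n^{-1}(\nu\bI-\bQ^\top\bX_2\bX_2^\top\bQ)+o_P(1).
\]
Condition on $(\bX_1,\bE)$. It is enough to treat any sequence of realizations along which $m<r+K$ and the errors in \eqref{ub} and \eqref{X1} tend to zero. Passing to a subsequence, we may assume $\sqrt{m\nu}/n\to\theta\le1/(1+\varepsilon)$. If $\theta=0$, the middle term is $o_P(1)$ by \eqref{HW}. If $\theta>0$, then $m\ge cr\to\infty$ and $\nu/m\ge cn^2/m^2\to\infty$. In both cases Lemma~\ref{loverlap} applies and proves \eqref{overlap}.

In case (b), \eqref{HW} gives $\bQ^\top\bX_2\Om_{22}\bX_2^\top\bQ=(\tr\Om_{22})\bI+o_P(n)$. Since $\Om_{12}$ has rank at most $r$, the cross term $\bQ^\top\bX_1\Om_{12}\bX_2^\top\bQ$ is $O_P(\sqrt{nr})=o_P(n)$. By \eqref{X1}, the matrix $\bT'=n^{-1}\{\bQ^\top\bX\bX^\top\bQ-(\tr\Om_{22})\bI\}$ lies between $\bI-\bL$ and $\kappa(\bI-\bL)$, up to $o_P(1)$. Its eigenvalues are thus at least $-o_P(1)$, all but $K$ of them are at least $1-o_P(1)$, and $\bu^\top\bT'\bu=o_P(1)$. It follows that $\|\bu-\bV\bV^\top\bu\|=o_P(1)$, and \eqref{ub} gives \eqref{overlap}.

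\emph{Part 3: from weak correlation to consistency.}
By \eqref{cov}, $\bs=\tY\Sig_T^{-1/2}\bt$ with $\|\bt\|=O_P(1)$. Adding a constant to $\bs$ does not change $\mathcal U$, so we may take $s_i=\bt^\top\bm\eta_i$. The difference between the means of $\bs$ over $\psi_k$ and $\psi_l$ is
\[
\bb^\top\bV\bg=\bt^\top(\bm\mu_k-\bm\mu_l)+o_P(1).
\]
Given the data, the left side is centered normal, and by \eqref{overlap} its variance is w.h.p.\ in $[c,C]$. Consequently, the event
\begin{equation}\label{goodt}
\|\bt\|\le R,\qquad \mathrm{dist}\{\bt^\top(\bm\mu_k-\bm\mu_l),2\pi\mathbb Z\}\ge1/R\quad\text{for all }k\ne l
\end{equation}
has asymptotic probability arbitrarily close to one when the constant $R$ is large. Fix such an $R$.

We need the uniform law of large numbers
\begin{equation}\label{ulln}
\sup_{\|\bt\|\le KR}\Big\|\frac1n\sum_i\big[\bm\eta_i\cos(\bt^\top\bm\eta_i)-\E\{\bm\eta_i\cos(\bt^\top\bm\eta_i)\}\big]\Big\|=o_P(1),
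\end{equation}
and its analogue for the sine. For fixed $\bt$ and a unit vector $\bv$, the inner product of $\bv$ with the average exceeds $\delta$ with probability at most $e^{-c\delta^2n}$, because the summands are independent and sub-Gaussian. A $\delta$-net for $(\bv,\bt)$ has $(CR/\delta)^{2q}=e^{o(n)}$ points. By the Cauchy--Schwarz inequality, the inner product is $C$-Lipschitz in $(\bv,\bt)$ when $\|n^{-1}\sum_i\bm\eta_i\bm\eta_i^\top\|\le2$. This proves \eqref{ulln}.

Let $h(x)=\sum_{|j|\le K}h_je^{\mathrm ijx}$ be a real trigonometric polynomial. For nonrandom $\bt$, Stein's identity gives
\[
\frac1n\sum_i\E\{\bm\eta_ih(\bt^\top\bm\eta_i)\}=\sum_k\pi_k\{\bm\mu_k\bar h(\bt^\top\bm\mu_k)+\bm\Xi\bt\,\bar h'(\bt^\top\bm\mu_k)\},
\]
where $\bar h$ has coefficients $h_j\exp(-j^2\bt^\top\bm\Xi\bt/2)$. If $\bt$ satisfies \eqref{goodt}, Hermite interpolation at $K$ separated points of the circle provides an $\bar h$ with
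\[
\bar h(\bt^\top\bm\mu_k)=w_k,\qquad \bar h'(\bt^\top\bm\mu_k)=0\qquad(1\le k\le K).
\]
The coefficients of $\bar h$, and hence those of $h$, can be bounded in terms of $R$, $K$ and $\kappa$. By \eqref{ulln}, this choice may be used with our data-dependent $\bt$, and it yields
\[
\frac1n\sum_i\bm\eta_ih(s_i)=\sum_k\pi_k\bm\mu_kw_k+o_P(1)=\frac1n\sum_i\bm\eta_iw_{z_i}+o_P(1).
\]
Centering the $\bm\eta_i$ changes each side by $o_P(1)$. By \eqref{cov}, we conclude that $\|\bP_{\tY}\{h(\bs)-\bw\}\|=o_P(\sqrt n)$. By \eqref{wQ}, the vector $\bP_{\tY}h(\bs)\in\mathcal U$ is then within $o_P(\sqrt n)$ of $\bw$.

Since $R$ can be arbitrarily large, the net in Step 3 contains a vector $\bv$ within $o_P(1)$ of $\bw/\|\bw\|$. The latter has $K$ distinct entries, so the $K$-means fit to $\bv$ is also within $o_P(1)$ of it. By \eqref{w} and Lemma~\ref{lmatch}, the resulting partition has $o_P(n)$ errors. \hfill$\square$

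\bigskip
\noindent\textbf{Proof of Theorem~\ref{t3}.}
Put $\beta=1-\varepsilon$ and $m=r+1$. Independent covariates with zero coefficients can be appended at the end, so assume $p=\lfloor n^2/(\beta^2r)\rfloor$. Then
\[
n/\sqrt{mp}\to\beta,\qquad d=o(m),\qquad m=o(n),\qquad n=o(p).
\]

\emph{Part 1: the map.}
Define a law $P$ for $(\bX,\bY_0,\bu)$ as follows. Independently draw standard matrices $\bX\in\R^{n\times p}$ and $\bB_1\in\R^{p\times r}$, a uniform unit vector $\bu\in\R^n$, a variable $\xi\sim\chi^2_{n-m}$, and a Haar orthogonal matrix $\bO\in\R^{m\times m}$. Put
\begin{equation}\label{P}
\bG=\bX\bX^\top,\qquad a=(\bu^\top\bG^{-1}\bu)^{-1},\qquad \bY_0=(\sqrt{a\xi}\,\bu,\ \bX\bB_1)\bO .
\end{equation}
Let $S=CS(\bY_0)$. Let $\bH$ be the operator on $S$ whose inverse is the compression of $\bG^{-1}$ to $S$. Thus $1/a=\bu^\top\bH^{-1}\bu$. Set
\[
b=m-d+1,\qquad t_0=\frac{b}{n-m+b},\qquad a_0=p-n+1,\qquad \lambda=a_0(1-t_0).
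\]
Define $\bPsi=(\bI-\lambda\bH^{-1})^{-1}$ if $\bH\succ\lambda\bI$, and $\bPsi=\bI$ otherwise. Given $\bZ$, the map performs four operations.
\begin{enumerate}
\item Draw $(\bX,\bY_0)$ from $P$, discarding $\bu$.
\item Let $S'$ be the span of $d$ independent $N(\mathbf 0,\bPsi)$ vectors in $S$.
\item Multiply $\bX$ and $\bY_0$ on the left by an orthogonal matrix drawn uniformly among those that map $S'$ onto $CS(\bZ)$.
\item Pad $\bY_0$ with $q-m$ zero columns and add independent $N(0,\sigma^2)$ noise to every entry, where $\sigma^2=a_0/\E f_1^2$. Call the result $\bY$.
\end{enumerate}
Let $P'$ be the law of $(\bX,\bY_0,\bu)$ obtained by performing the first two operations and then drawing $\bu$ uniformly from the unit sphere of $S'$. The laws $P$ and $P'$ have the same marginal for $(\bX,\bY_0)$. The main task is to show that they are mutually contiguous.

\emph{Part 2: the spectrum of $\bPsi$.}
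By Lemma~\ref{lpost}(b), in a suitable basis of $S$,
\[
\bN_H:=\frac{p\bI-\bH}{\sqrt{mp}}=\bN+\{\beta+o_P(1)\}\mathbf e_1\mathbf e_1^\top,
\]
where $\bN$ is as in Lemma~\ref{lwishart}. For every $\gamma\in(0,1)$ and $x=\gamma+1/\gamma$, we have $\beta\mathbf e_1^\top(x\bI-\bN)^{-1}\mathbf e_1\to\beta\gamma<1$ in probability. Hence $\bN_H\prec x\bI$ w.h.p., and so $\|\bN_H\|\le2+o_P(1)$.

Next, $p-\lambda=n+\{1+o(1)\}pm/n$, so $x_n=(p-\lambda)/\sqrt{mp}\to\beta+1/\beta>2$. Thus w.h.p.\ $\bH\succ\lambda\bI$ and
\[
\bPsi=(mp)^{-1/2}\,\bH(x_n\bI-\bN_H)^{-1},\qquad \bH=p\{\bI+o_P(1)\}.
\]
The resolvents of $\bN_H$ and $\bN$ at $x_n$ are bounded and differ by a matrix of rank one. Because $\beta<1$, Lemma~\ref{lwishart} shows that their normalized traces tend to $\beta$. Therefore there are events $\mathcal H$, determined by $(\bX,\bY_0)$ and of probability tending to one, on which $\bH\succ\lambda\bI$ and
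\begin{equation}\label{Psi}
\|\bPsi\|\,\|\bPsi^{-1}\|\le C,\qquad \tr\bPsi=\{1+o(1)\}\beta\sqrt{mp}=\{1+o(1)\}n .
\end{equation}

\emph{Part 3: contiguity of $P$ and $P'$.}
Put $t=1-\lambda/a$. On $\mathcal H$, $t=\bu^\top\bPsi^{-1}\bu\in(0,1)$. Condition on $(\bX,\bY_0)\in\mathcal H$. By Lemma~\ref{lpost}(a), the density of $\bu$ under $P$ is proportional to $(1-t)^{(n-m)/2}$. By Lemma~\ref{ldir}, its density under $P'$ is proportional to $t^{-b/2}\omega(\bu)$, where $1\le\omega\le C$. The function $F(t)=t^{b/2}(1-t)^{(n-m)/2}$ is maximized at $t_0$. With $\phi=F(t_0)/F(t)\ge1$, we have on $\mathcal H$
\begin{equation}\label{LR}
\frac{dP'}{dP}=\frac{\omega\phi}{J},\qquad J=\E_P(\omega\phi\mid\bX,\bY_0)\ge1 .
\end{equation}

Fix $\delta\in(0,1-\beta)$ and let $\mathcal A=\{|t-t_0|\le\delta t_0\}$. Under $P'$, the vector $\bu$ is proportional to $\bPsi^{1/2}\Gam\bv$ for a standard $m\times d$ matrix $\Gam$ and some $\bv$. By \eqref{HW}, \eqref{Psi} and $d=o(m)$, uniformly in $\bv$,
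\[
t=\frac{\bv^\top\Gam^\top\Gam\bv}{\bv^\top\Gam^\top\bPsi\Gam\bv}=\{1+o_P(1)\}\frac{m}{\tr\bPsi}=\{1+o_P(1)\}t_0 .
\]
Hence
\begin{equation}\label{window}
P'(\mathcal A\mid\bX,\bY_0)\to1\quad\text{uniformly on }\mathcal H .
\end{equation}

We now bound $\phi$ on $\mathcal A$. There,
\[
-(\ln F)''(t)=\frac b{2t^2}+\frac{n-m}{2(1-t)^2}\le\frac{\{1+o(1)\}n^2}{2m(1-\delta)^2}.
\]
Also $t-t_0=(1-t)(a-a_0)/a_0$. With $\zeta=(a-a_0)/\sqrt{2a_0}$, Taylor's formula gives
\[
\ln\phi\le\Big\{\frac{\beta^2}{(1-\delta)^2}+o(1)\Big\}\frac{\zeta^2}2\qquad\text{on }\mathcal A .
\]
Under $P$, $a\sim\chi^2_{a_0}$, and $a/a_0=1+o(1)$ on $\mathcal A$. The Chernoff bound therefore gives $P(\mathcal A,|\zeta|>x)\le2\exp[-\{1-o(1)\}x^2/2]$ uniformly in $x>0$. Since $\beta<1-\delta$, there is a constant $c>0$ with
\begin{equation}\label{UI}
\E_P(\phi^{1+c}1_{\mathcal A})\le C .
\end{equation}

Suppose that $P(\mathcal E_n)\to0$. By \eqref{LR} and \eqref{window}, $P'(\mathcal E_n)\le o(1)+C\E_P(\phi1_{\mathcal A}1_{\mathcal E_n})$. This tends to zero by \eqref{UI} and H\"older's inequality.

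Conversely, \eqref{LR} and \eqref{window} give $J\le C\E_P(\phi1_{\mathcal A}\mid\bX,\bY_0)$ on $\mathcal H$. So $J=O_P(1)$ by \eqref{UI}. For every $x>0$, $P(\mathcal E_n)\le P(\mathcal H^c)+P(\mathcal H,J>x)+xP'(\mathcal E_n)$. Hence $P'(\mathcal E_n)\to0$ implies $P(\mathcal E_n)\to0$.

\emph{Part 4: inserting the mixture.}
Under $P'$, the joint law of $(\bX,\bY_0,S',\bu)$ is invariant under the orthogonal group of $\R^n$. The third operation thus produces a draw from the conditional law of $(\bX,\bY_0)$ given $S'=CS(\bZ)$. Under $P'$, the pair $(\bX,\bY_0)$ is independent of $\bu$ given $S'$, and given $\bu$ the space $S'$ is uniform among $d$-dimensional subspaces containing $\bu$. Likewise, given $\bff$ and the labels, $CS(\bZ)$ is uniform among such subspaces containing $\bff$. Consequently, given $\bff$ and the labels, the result of the third operation has law $P'(\cdot\mid\bu=\bff/\|\bff\|)$.

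This joint law also arises by applying a Markov kernel to $P'$: draw $\bff$ and the labels independently of $(\bX,\bY_0,\bu)$, and apply a uniform orthogonal map that takes $\bu$ to $\bff/\|\bff\|$. Markov kernels preserve contiguity, so we may replace $P'$ by $P$. After this replacement, $\bX$, $\bB_1$, $\bO$, $\xi$ and $(\bff,\psi)$ are independent, and
\[
\bY_0=(\varrho\bff,\ \bX\bB_1)\bO,\qquad \varrho^2=\xi a/\|\bff\|^2 .
\]

Finally, replace $\varrho^2$ by $\xi\sigma^2/n$, which does not depend on $(\bX,\bff)$. Given all variables except $\xi$, the two versions of $\varrho^2$ are multiples of $\chi^2_{n-m}$. Their scale ratio is
\[
x=\frac a{a_0}\cdot\frac{n\E f_1^2}{\|\bff\|^2}=1+O_P(n^{-1/2}),
\]
because $\E f_1^4\le C(\E f_1^2)^2$. The two conditional Kullback--Leibler divergences are $(n-m)(x^{\pm1}-1\mp\ln x)/2=O_P(1)$. The inequality $P_1(\mathcal E)\ln\{1/P_2(\mathcal E)\}\le \mathrm{KL}(P_1,P_2)+\ln2$, applied conditionally, shows that this replacement also preserves mutual contiguity.

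Let $\bo\in\R^q$ be the first row of $\bO$, padded with zeros. After the fourth operation, the data follow model \eqref{model} exactly, with
\[
\bc_k=\varrho\mu_k\bo,\qquad \bB=\big((\mathbf 0,\bB_1)\bO,\ \mathbf 0\big),\qquad \Sig_E=\sigma^2\bI+\varrho^2\bo\bo^\top .
\]
These parameters are functions of $(\xi,\bB_1,\bO)$, and we let $\Pi$ be their law. This proves (b). Since $\bB\bo=\mathbf 0$, we have $\Delta_{kl}^2=(\mu_k-\mu_l)^2\varrho^2/(\sigma^2+\varrho^2)$. As $\varrho^2/\sigma^2=\xi/n\to1$ in probability, (a) follows. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
Take $d=\lfloor r/\ln r\rfloor$, so that $d=o(n)$ and $n\le d^{2-\varepsilon/2}$ for large $n$. Apply Theorem~\ref{t3} to the mixture in Conjecture~\ref{conj}. Under $\Pi$, $\Delta^2=\{2A+o_P(1)\}\ln n$. If $A$ is large, the parameters and labels satisfy the required conditions w.h.p. An algorithm that succeeds along every admissible sequence succeeds uniformly, and hence under $\Pi$. By contiguity, it succeeds on the output of the map. The map uses $\bZ$ only through $CS(\bZ)$, so this holds uniformly in $\bM$, contradicting Conjecture~\ref{conj}. \hfill$\square$

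\section*{Appendix B: Supporting lemmas and their proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{lemma}\label{lmatch}
Assume Condition~\ref{c3}. Let $\bw_1,\dots,\bw_K$ have mutual distances at least $D$, and let $\psi'$ have at most $K$ cells. Suppose that $\sum_i\|\bw_{z_i}-\bv_{z_i'}\|^2\le\alpha nD^2$ for some points $\bv_k$, where $9\alpha<1/\kappa$. Then $\psi'$ has at most $9\alpha n$ errors.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lmatch}.}
Discard the at most $9\alpha n$ subjects with $\|\bw_{z_i}-\bv_{z_i'}\|\ge D/3$. Every subgroup retains a subject, and retained subjects from different subgroups lie in different cells. As there are at most $K$ cells, this matches cells with subgroups bijectively. \hfill$\square$

\begin{lemma}\label{levents}
Assume Conditions~\ref{c1}--\ref{c4} and $\Sig=\bI$. Write $\hSig=\hSig(\psi)$, $\hc_k=\hc_k(\psi)$ and $\bR=(\bI-\bP_{\bW})\bY$. Let $\bR_i^\top$ be the $i$th row of $\bR$ and $\bR_I$ the submatrix with rows in $I$.
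\begin{itemize}
\item[\emph{(a)}] We have $\hSig=\bI+o_P(1)$ and $\hc_k=\bc_k+o_P(1)$. For each fixed $\alpha\in(0,1)$, w.h.p.\ $\max_{|I|\le\alpha n}\|\bR_I\|^2\le Cn\alpha\ln(e/\alpha)$, where $C$ is absolute.
\item[\emph{(b)}] Let $\psi\wedge\psi'$ denote the common refinement. W.h.p., every $\psi'$ with $K'\le K_0$ cells satisfies
\[
\ln\det\hSig(\psi\wedge\psi')\ge\ln\det\hSig-2\ln K'-1,\qquad \hSig(\psi')\succeq\hSig(\psi\wedge\psi')\succeq c\bI .
\]
\item[\emph{(c)}] For $k\ne l$, put $\ha=\hSig^{-1}(\hc_l-\hc_k)$ and $D^2=\ha^\top\hSig\ha$. Then $D=\{1+o_P(1)\}\Delta_{kl}$, and w.h.p.\ $\max_i|\ha^\top\bR_i|\le(1/2-c)D^2$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{levents}.}
The matrix $\Gam=\bY-\bW\bC$ is standard, and $\|\bP_{\bW}\Gam\|^2=O_P(q)=o_P(n)$. Part (a) follows from the singular value bound and a union bound over the at most $(e/\alpha)^{\alpha n}$ sets $I$.

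For (b), fix $\psi'$ and let $\psi\wedge\psi'$ have $K+j_0\le K_0^2$ cells. The ratio $\Lambda=\det\hSig(\psi\wedge\psi')/\det\hSig$ is Wilks' statistic under its null hypothesis. It is distributed as a product of independent $\mathrm{Beta}(a_j,q/2)$ variables, where $a_j=(n-K-q-j+1)/2$ and $1\le j\le j_0$ \citep[Section 8.4]{Anderson03}. Take $\ell=n/2-q-K_0^2$. Since $a_j-\ell\ge1$ and $2\le q=o(n)$,
\[
\E\Lambda^{-\ell}=\prod_j\frac{\mathrm B(a_j-\ell,q/2)}{\mathrm B(a_j,q/2)}\le\prod_j\frac1{\mathrm B(a_j,q/2)}=e^{o(n)} .
\]
Thus $\Pr(\ln\Lambda<-2\ln K'-1)\le K'^{-n}e^{-n/2+o(n)}$, and a union bound gives the first inequality. Refining a partition decreases $\hSig(\cdot)$ in the semidefinite order. The eigenvalues of $\hSig^{-1}\hSig(\psi\wedge\psi')$ are therefore at most one, and their product is at least $c$. Each is then at least $c$, which gives the second inequality.

For (c), the claim about $D$ follows from (a). Given $\hSig$ and the $\hc_k$, rotation invariance shows that $\bR\ha$ is uniform on the sphere of radius $\sqrt nD$ in $CS(\bW)^\perp$. It has the law of $\sqrt nD\bg/\|\bg\|$ with $\bg\sim N(\mathbf 0,\bI-\bP_{\bW})$. Its largest absolute entry is thus at most $\{1+o_P(1)\}D\sqrt{2\ln n}$. The claim follows from $\Delta^2\ge(8+\varepsilon)\ln n$. \hfill$\square$

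\begin{lemma}\label{lwishart}
Let $\bM\sim\mathcal W_m(\nu)$ with $m\to\infty$ and $\nu/m\to\infty$, and put $\bN=(\nu\bI-\bM)/\sqrt{m\nu}$. Then $\|\bN\|\le2+o_P(1)$. Let $x_n\to\gamma+1/\gamma$ with $\gamma\in(0,1)$, and let $\bA$ be nonrandom with a bounded number of orthonormal columns. Then
\[
m^{-1}\tr(x_n\bI-\bN)^{-1}=\gamma+o_P(1),\qquad \bA^\top(x_n\bI-\bN)^{-1}\bA=\gamma\bI+o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lwishart}.}
The norm bound follows from the singular value bound. By \citet{BY}, the empirical spectral law of $\bN$ converges to the semicircle law on $[-2,2]$. Its Stieltjes transform at $\gamma+1/\gamma$ is $\gamma$, which gives the trace. The eigenvectors of $\bN$ are Haar distributed and independent of its eigenvalues. Given eigenvalues bounded away from $x_n$, the last matrix has mean $m^{-1}\tr(x_n\bI-\bN)^{-1}\,\bI$, and its entries have variance $O(1/m)$. \hfill$\square$

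\medskip
The next lemma is a form of the eigenvector transition of \citet{BGN} that allows repeated and subcritical spikes.

\begin{lemma}\label{loverlap}
Let $\bL$, $\bu$ and $\bb$ be nonrandom, with $0\preceq\bL\preceq\bI_m$, $\mathrm{rank}(\bL)\le K_0$, $\|\bu\|=1$, $\bu^\top\bL\bu\to1$ and $\|\bb\|\le C$. Let $\bT=\bL+\theta\bN+o_P(1)$ be symmetric, where either $\theta=0$, or $\theta\in(0,1)$ and $\bN$ is as in Lemma~\ref{lwishart}. If $\bV$ holds the $\min\{K_0,m\}$ leading eigenvectors of $\bT$, then
\[
\|\bV^\top\bb\|^2\ge(1-\theta^2)(\bu^\top\bb)^2-o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{loverlap}.}
Fix $\gamma\in(0,1)$. Put $x=1/\gamma+\theta^2\gamma$ and $x_0=1+\theta^2$, so that $x-x_0=(1/\gamma-1)(1-\theta^2\gamma)>0$. Let $\bA$ be an orthonormal basis of $CS(\bL,\bb)$. Then
\[
\bA^\top(x\bI-\theta\bN)^{-1}\bA=\gamma\bI+o_P(1),
\]
by Lemma~\ref{lwishart} if $\theta>0$ and trivially otherwise. Since $\gamma\|\bL\|<1$, w.h.p.\ $\bL+\theta\bN\prec x\bI$. As $\gamma$ is arbitrary, $\lambda_{\max}(\bT)\le x_0+o_P(1)$. The Woodbury identity and the Cauchy--Schwarz inequality give
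\[
\bb^\top(x\bI-\bT)^{-1}\bb=\bb^\top(\gamma^{-1}\bI-\bL)^{-1}\bb+o_P(1)\ge\frac{(\bu^\top\bb)^2}{1/\gamma-1}-o_P(1).
\]
By Weyl's inequality, all but the $K_0$ largest eigenvalues of $\bT$ are at most $2\theta+o_P(1)$. Hence
\[
\bb^\top(x\bI-\bT)^{-1}\bb\le\frac{\|\bV^\top\bb\|^2}{x-x_0}+\frac{\|\bb\|^2}{(1-\theta)^2}+o_P(1).
\]
Combine the two bounds, multiply by $x-x_0$, and let $\gamma\uparrow1$. \hfill$\square$

\medskip
The last two lemmas use the following facts. If $\bPsi\succ0$ and $\Gam\in\R^{N\times k}$ is standard, then $CS(\bPsi^{1/2}\Gam)$ has density
\begin{equation}\label{macg}
(\det\bPsi)^{-k/2}\det(\bQ^\top\bPsi^{-1}\bQ)^{-N/2}
\end{equation}
with respect to the uniform law, where $\bQ$ is an orthonormal basis of the subspace \citep{Chikuse}. Let $\bPsi_{\bu}$ be the compression of $\bPsi$ to $\bu^\perp$, and let $\bQ=(\bu,\bQ_1)$ have orthonormal columns. Block inversion gives
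\begin{equation}\label{schur}
\det\bPsi_{\bu}=(\bu^\top\bPsi^{-1}\bu)\det\bPsi,\qquad
\det(\bQ^\top\bPsi^{-1}\bQ)=(\bu^\top\bPsi^{-1}\bu)\det(\bQ_1^\top\bPsi_{\bu}^{-1}\bQ_1).
\end{equation}
Finally, for a lower right block $\bM_{22}$ of order $k$, we have $\bM\sim\mathcal W_N(\nu)$ if and only if
\begin{equation}\label{bartlett}
\bM_{22}\sim\mathcal W_k(\nu),\quad \bM_{22}^{-1/2}\bM_{21}\text{ is standard},\quad \bM_{11}-\bM_{12}\bM_{22}^{-1}\bM_{21}\sim\mathcal W_{N-k}(\nu-k),
\end{equation}
and these three matrices are independent \citep[Theorem 3.2.10]{Muirhead}.

\begin{lemma}\label{lpost}
Let $m=r+1<n\le p$, and consider the law $P$ in \eqref{P}.
\begin{itemize}
\item[\emph{(a)}] Given $(\bX,\bY_0)$, the density of $\bu$ on the unit sphere of $S$ is proportional to $a^{-(n-m)/2}$.
\item[\emph{(b)}] We have $a\sim\chi^2_{p-n+1}$. Write $\bH$ in a uniformly chosen orthonormal basis of $S$ with first vector $\bu$. If $\xi'\sim\chi^2_{n-m}$ is independent, then $\bH+\xi'\mathbf e_1\mathbf e_1^\top\sim\mathcal W_m(p)$.
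\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lpost}.}
We first show that $\bY_0$ and $\bu$ are independent given $(\bX,S)$. We have $\bG^{-1/2}\bY_0=(\sqrt\xi\,\widetilde\bu,\Gam)\bO$. Here $\widetilde\bu=\sqrt a\,\bG^{-1/2}\bu$ is a unit vector, and $\Gam=\bG^{-1/2}\bX\bB_1$ is standard given $(\bX,\bu)$. Write $\Gam=\widetilde\bu\bg^\top+\Gam_\perp$ with $\widetilde\bu^\top\Gam_\perp=\mathbf 0$.

Conditioning also on $S$ fixes $CS(\Gam_\perp)$. In an orthonormal basis of that space, $\Gam_\perp$ is represented by a square matrix $\bJ$ with $\bJ\bJ^\top\sim\mathcal W_r(n-1)$, by the polar decomposition of a standard matrix. On the space $\bG^{-1/2}S$, the operator $\bG^{-1/2}\bY_0\bY_0^\top\bG^{-1/2}$ is therefore represented by
\[
\begin{pmatrix}\xi+\bg^\top\bg&\bg^\top\bJ^\top\\ \bJ\bg&\bJ\bJ^\top\end{pmatrix}.
\]
Since $\xi\sim\chi^2_{n-1-r}$, this matrix is $\mathcal W_m(n-1)$ by \eqref{bartlett}. That law is the same in every orthonormal basis, so the conditional law of $\bY_0\bY_0^\top$ does not depend on $\bu$. Because $\bO$ is Haar distributed, neither does that of $\bY_0$.

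Given $(\bX,\bu)$, the space $S\cap\bu^\perp$ is spanned by $r$ independent $N(\mathbf 0,\bG_{\bu})$ vectors. By \eqref{macg} and \eqref{schur}, its density is
\begin{equation}\label{tilt}
(\det\bG/a)^{-r/2}(\det\bH/a)^{(n-1)/2}=(\det\bG_{S^\perp})^{-r/2}(\det\bH/a)^{(n-m)/2}.
\end{equation}
Here $\bG_{S^\perp}$ is the compression of $\bG$ to $S^\perp$. Its Schur complement is $\bH$, so $\det\bG=\det\bH\det\bG_{S^\perp}$. Thus \eqref{tilt} is the density of $(\bX,S,\bu)$ with respect to the reference law under which $S$ is uniform, $\bu$ is uniform in $S$, and $\bX$ is independent of both. It depends on $\bu$ only through $a$, which proves (a).

Under the reference law, \eqref{bartlett} shows that $\bH\sim\mathcal W_m(p-n+m)$ is independent of $\bG_{S^\perp}$. Apply \eqref{bartlett} again, to $\bH$ with $k=r$. The three independent parts are $\bH_{22}\sim\mathcal W_r(p-n+m)$, a standard vector, and $a\sim\chi^2_{p-n+1}$. Since $\det\bH/a=\det\bH_{22}$, the density \eqref{tilt} changes the law of $\bH_{22}$ to $\mathcal W_r(p)$ and leaves the other two parts and their independence intact. Adding $\xi'\mathbf e_1\mathbf e_1^\top$ replaces $a$ by $a+\xi'\sim\chi^2_{p-r}$. Now \eqref{bartlett} gives (b). \hfill$\square$

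\begin{lemma}\label{ldir}
Let $\bPsi\succ0$ be $m\times m$, let $\Gam\in\R^{m\times d}$ be standard with $2\le d<m$, and let $\bu$ be uniform on the unit sphere of $CS(\bPsi^{1/2}\Gam)$. Then $\bu$ has density proportional to $(\bu^\top\bPsi^{-1}\bu)^{-(m-d+1)/2}\omega(\bu)$, where $1\le\omega(\bu)\le(\|\bPsi\|\,\|\bPsi^{-1}\|)^{1/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{ldir}.}
Put $t=\bu^\top\bPsi^{-1}\bu$. The density of $\bu$ is the average of \eqref{macg} over subspaces containing $\bu$. By \eqref{schur}, it is proportional to $t^{-m/2}\E\det(\bQ_1^\top\bPsi_{\bu}^{-1}\bQ_1)^{-m/2}$, where $\bQ_1$ is a uniform orthonormal $(d-1)$-frame in $\bu^\perp$.

Use \eqref{macg} in dimension $m-1$ to change the law of $CS(\bQ_1)$ to that of $CS(\bPsi_{\bu}^{1/2}\bm\Theta)$, where $\bm\Theta$ is again a uniform frame. For this subspace, $\det(\bQ_1^\top\bPsi_{\bu}^{-1}\bQ_1)=1/\det(\bm\Theta^\top\bPsi_{\bu}\bm\Theta)$. The expectation thus equals
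\[
(t\det\bPsi)^{(d-1)/2}\,\omega_0(\bu),\qquad \omega_0(\bu)=\E\det(\bm\Theta^\top\bPsi_{\bu}\bm\Theta)^{1/2}.
\]

The quantity $\omega_0$ is a symmetric nondecreasing function of the eigenvalues of $\bPsi_{\bu}$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\bPsi$. By interlacing, $\omega_0(\bu)$ lies between the values of this function at $(\lambda_2,\dots,\lambda_m)$ and at $(\lambda_1,\dots,\lambda_{m-1})$. These lists differ only in that $\lambda_1$ replaces $\lambda_m$. By the Cauchy--Binet formula, the determinant is affine in each eigenvalue with nonnegative coefficients. The two values therefore differ by a factor of at most $(\lambda_1/\lambda_m)^{1/2}$. Dividing $\omega_0$ by the smaller one gives $\omega$. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Anderson(1951)]{Anderson51} T.~W. Anderson, Estimating linear restrictions on regression coefficients for multivariate normal distributions, Ann. Math. Statist. 22 (1951) 327--351.

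\bibitem[Anderson(2003)]{Anderson03} T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, third edition, Wiley, 2003.

\bibitem[Bai and Yin(1988)]{BY} Z.~D. Bai, Y.~Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988) 863--875.

\bibitem[Baik et~al.(2005)]{BBP} J.~Baik, G.~Ben Arous, S.~P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643--1697.

\bibitem[Bandeira et~al.(2020)]{BKW} A.~S. Bandeira, D.~Kunisky, A.~S. Wein, Computational hardness of certifying bounds on constrained PCA problems, in: Innovations in Theoretical Computer Science, 2020.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN} F.~Benaych-Georges, R.~R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011) 494--521.

\bibitem[Berthet and Rigollet(2013)]{BR} Q.~Berthet, P.~Rigollet, Complexity theoretic lower bounds for sparse principal component detection, in: Conference on Learning Theory, 2013.

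\bibitem[Blanchard et~al.(2006)]{Blanchard} G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, K.-R. M\"uller, In search of non-Gaussian components of a high-dimensional distribution, J. Mach. Learn. Res. 7 (2006) 247--282.

\bibitem[Bunea et~al.(2011)]{BSW} F.~Bunea, Y.~She, M.~H. Wegkamp, Optimal selection of reduced rank estimators of high-dimensional matrices, Ann. Statist. 39 (2011) 1282--1309.

\bibitem[Chen and Zhang(2024)]{CZ} X.~Chen, A.~Y. Zhang, Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures, in: Advances in Neural Information Processing Systems, 2024.

\bibitem[Chikuse(1990)]{Chikuse} Y.~Chikuse, The matrix angular central Gaussian distribution, J. Multivar. Anal. 33 (1990) 265--274.

\bibitem[Davidson and Szarek(2001)]{DS} K.~R. Davidson, S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol.~1, 2001, 317--366.

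\bibitem[Davis et~al.(2021)]{DDW} D.~Davis, M.~D\'iaz, K.~Wang, Clustering a mixture of Gaussians with unknown covariance, arXiv:2110.01602 (2021).

\bibitem[Diakonikolas et~al.(2017)]{DKS} I.~Diakonikolas, D.~M. Kane, A.~Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Foundations of Computer Science, 2017.

\bibitem[Dicker(2014)]{Dicker} L.~H. Dicker, Variance estimation in high-dimensional linear models, Biometrika 101 (2014) 269--284.

\bibitem[Dudeja and Hsu(2024)]{DH} R.~Dudeja, D.~Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, Ann. Statist. 52 (2024) 131--156.

\bibitem[Friedman and Rubin(1967)]{FR} H.~P. Friedman, J.~Rubin, On some invariant criteria for grouping data, J. Amer. Statist. Assoc. 62 (1967) 1159--1178.

\bibitem[Ghosh et~al.(2020)]{GJJ} M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin, G.~Rajendran, Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes, in: Foundations of Computer Science, 2020.

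\bibitem[Gr{\o}nlund et~al.(2017)]{Gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, M.~Song, Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D, arXiv:1701.07204 (2017).

\bibitem[Izenman(1975)]{Izenman} A.~J. Izenman, Reduced-rank regression for the multivariate linear model, J. Multivar. Anal. 5 (1975) 248--264.

\bibitem[Kong and Valiant(2018)]{KV} W.~Kong, G.~Valiant, Estimating learnability in the sublinear data regime, in: Advances in Neural Information Processing Systems, 2018.

\bibitem[Ma and Huang(2017)]{MH} S.~Ma, J.~Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410--423.

\bibitem[Mao and Wein(2021)]{MW} C.~Mao, A.~S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081 (2021).

\bibitem[Marriott(1971)]{Marriott} F.~H.~C. Marriott, Practical problems in a method of cluster analysis, Biometrics 27 (1971) 501--514.

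\bibitem[Muirhead(1982)]{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem[Ott and Rabinowitz(1999)]{OR} J.~Ott, D.~Rabinowitz, A principal-components approach based on heritability for combining phenotype information, Hum. Hered. 49 (1999) 106--111.

\bibitem[Tang et~al.(2024)]{TJF} S.~Tang, S.~Jana, J.~Fan, Factor adjusted spectral clustering for mixture models, arXiv:2408.12564 (2024).

\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem[Wu et~al.(2025)]{Wu} J.~Wu, B.~Zhang, D.~Li, Z.~Zheng, Simultaneous heterogeneity and reduced-rank learning for multivariate response regression, J. Multivar. Anal. (2025), doi:10.1016/j.jmva.2025.105578.

\bibitem[Zadik et~al.(2022)]{ZSWB} I.~Zadik, M.~J. Song, A.~S. Wein, J.~Bruna, Lattice-based methods surpass sum-of-squares in clustering, in: Conference on Learning Theory, 2022.

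\end{thebibliography}
\end{document}
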